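# A Fast Router Replaces Tied Initialization in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experts of a Mixture-of-Experts (MoE) layer have separate weights for each input patch, the known learning guarantee requires these weights to be initialized to a common value. We ask what the layer learns without this tie, and show that the answer depends on the speed of the router. Consider data with $K$ clusters and $P$ patches, in the limit of large dimension. With a fast router, $O(K\log K)$ independently initialized experts reach vanishing test error, whatever the value of $P$. This takes $\Theta(\eta^{-1}\log^{1/3}(1/\sigma_0))$ iterations, where $\eta$ is the expert learning rate and $\sigma_0$ is the initialization scale. With a slow router and strong feature noise, $\Omega(K^{P-2})$ such experts are necessary, although $O(K\log K)$ tied experts still suffice. The results hold for joint finite-sample training by normalized gradient descent, with a small floor on the normalizer.

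## Introduction

A sparse MoE layer sends each input to a few of its expert networks, chosen by a trainable router (Shazeer et al. 2017; Fedus, Zoph, and Shazeer 2022). Chen et al. (2022) explained how such a layer learns clustered data. Each convolutional expert first becomes accurate on one cluster, while dispatch is still almost uniform. The router then finds out which expert is accurate where.

Duy et al. (n.d.) carried this analysis over to MLP experts, which have a separate weight block for each patch position. Their guarantee assumes that all blocks of an expert start from the same value. They also show that independently initialized experts are accurate on no cluster at the end of the exploration stage, and conclude that the tie is necessary for specialization.

This leaves open what happens after exploration. An expert that is inaccurate on every cluster may still be useful enough to attract the examples of one of them. Can the router then do the work of the tie, and how many experts does this take?

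Our contributions are as follows. (i) We prove that a fast router replaces the tie, with no increase in the order of the expert count. (ii) We determine the cost in training time up to constant factors. (iii) We prove that a slow router needs exponentially many untied experts, while tied experts succeed at any router speed.

| Expert count | Slow router | Fast router |
|---|---|---|
| Tied initialization | $O(K\log K)$ (Theorem 4) | $O(K\log K)$ (Duy et al.; Theorem 4) |
| Untied initialization | $\Omega(K^{P-2})$ (Theorem 3) | $O(K\log K)$ (Theorem 1) |

The counts are for a fixed confidence level. "Fast" and "slow" are quantified in the theorems.

## Related Work

**Training dynamics of MoE.** The closest results are those of Chen et al. (2022) and Duy et al. (n.d.), whose data model and training scheme we use. In both, the experts are accurate on their clusters before routing matters. Kawata et al. (2025) study regression with a four-phase algorithm, in which weakly specialized experts guide the router and are then reinitialized and retrained. A similar division of labor arises below from joint training alone. Liao and Kyrillidis (2025) analyze joint training under soft routing, where expert recovery leads router recovery. None of these works gives a learning guarantee for untied patch weights.

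**Weight sharing.** Lahoti et al. (2024) and Mori and Weber (2026) compare convolutional and locally connected networks. Their models have no router.

**Techniques.** Comparing quadratically growing coordinates is a standard tool (Allen-Zhu and Li 2020). From Chen et al. (2022) we take the smoothing of top-1 routing, the conservation of the sum of router weights, and the use of sign symmetry to keep the router away from label features. Sequential learning from small initialization is familiar from diagonal networks (Gissin, Shalev-Shwartz, and Daniely 2020; Pesme and Flammarion 2023).

## Preliminaries

### Data distribution

Let $\mathbf v_1,\dots,\mathbf v_K,\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^d$ be orthonormal.

**Definition 1** (Chen et al. 2022). Draw the following independently:

- a uniform pair $k\ne k'$ in $[K]$;
- uniform signs $y,\varepsilon$;
- uniform distinct positions $p_1,p_2,p_3\in[P]$;
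- amplitudes $\alpha,\beta,\gamma$ from laws $\mathcal D_\alpha,\mathcal D_\beta,\mathcal D_\gamma$ on $[C_1,C_2]\subset(0,\infty)$.

The input $\mathbf x\in(\mathbb R^d)^P$ has feature signal $\mathbf x^{(p_1)}=y\alpha\mathbf v_k$, feature noise $\mathbf x^{(p_2)}=\varepsilon\gamma\mathbf v_{k'}$ and cluster center $\mathbf x^{(p_3)}=\beta\mathbf c_k$. Its other patches are independent $N(0,\sigma_p^2\mathbf I_d/d)$. The label is $y$, and the example belongs to cluster $\Omega_k$.

### Architecture

We use the layer of Duy et al. with cubic activation. For $m\in[M]$,

$$f_m(\mathbf x)=\sum_{j\in[J]}\sum_{p\in[P]}\langle\mathbf w_{m,j,p},\mathbf x^{(p)}\rangle^3,\qquad h_m(\mathbf x)=\sum_{p\in[P]}\langle\boldsymbol\theta_{m,p},\mathbf x^{(p)}\rangle,\qquad \pi=\operatorname{softmax}(\mathbf h).$$

If expert $m$ is selected, the output is $\pi_mf_m$.

The router starts at zero. Under **untied initialization**, all $\mathbf w_{m,j,p}$ are independent $N(0,\sigma_0^2\mathbf I_d)$. Under **tied initialization**, one such vector is drawn for each $(m,j)$ and copied to every $p$.

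### Training Algorithm

At each iteration, training example $i\in[n]$ is sent to $m_i=\arg\max_m\{h_m(\mathbf x_i)+r_{m,i}\}$, with fresh independent $r_{m,i}\sim\mathrm{Unif}[0,1]$. Put $F_i=y_i\pi_{m_i}(\mathbf x_i)f_{m_i}(\mathbf x_i)$ and $\mathcal L=\frac1n\sum_i\log(1+\exp(-F_i))$. The updates are

$$\mathbf W_m\leftarrow\mathbf W_m-\frac{\eta}{N_m}\nabla_{\mathbf W_m}\mathcal L,\qquad \boldsymbol\Theta\leftarrow\boldsymbol\Theta-\eta_r\nabla_{\boldsymbol\Theta}\mathcal L,$$

where $N_m=\max\{\|\nabla_{\mathbf W_m}\mathcal L\|_F,\lambda\}$ and $\lambda=\sigma_0^{9/4}$.

The floor $\lambda$ is our only change to the updates of Duy et al. Some convention is needed, because an expert may receive no examples. The floor is never active in the time ranges of Theorems 2 and 4.

Write $L=\log(1/\sigma_0)$ and $\rho=\eta_r/\eta$. At evaluation we break near-ties at random by selecting $\arg\max_m\{h_m+\rho\sigma_0r_m\}$, with $\mathbf r$ uniform on $[0,1]^M$. Theorems 1 and 4 hold for every value of $\mathbf r$, and so also for the exact argmax.

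**Condition 1.** The quantities $K\ge2$, $P\ge4$, $M$, $J$, $\sigma_p>0$, $\delta\in(0,1)$ and the amplitude laws are fixed, with $J\ge\log_2(4MKP/\delta)$. As $d\to\infty$,

$$\Omega(d)\le n\le\mathrm{poly}(d),\qquad \sigma_0\in[d^{-1/3},d^{-0.01}],\qquad \frac1{\mathrm{poly}(d)}\le\eta\le\frac{\sigma_0}{L},\qquad 0<\rho=O(1).$$

Condition 1 is assumed throughout. Implicit constants may depend on the fixed quantities and on the bounds in this condition, but never on $d$ or the iteration. The notation $\widetilde O$ hides powers of $\log d$.

## Main Results

### A Fast Router Makes Tying Unnecessary

**Theorem 1.** *Use untied initialization with $M\ge\frac43K\log(8K/\delta)$. Let $\rho$ be a constant with $\rho\ge C_*KP^2M^2$, where $C_*$ depends only on $C_1,C_2$. With probability at least $1-\delta-o(1)$, there are a partition $[M]=\bigsqcup_k\mathcal M_k$ into nonempty sets and a time $T_2=O(\eta^{-1})$ such that, for all $T_2\le t\le L^{2/3}/\eta$:*

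- *(The router separates the clusters.) Every training example in $\Omega_k$ is routed to $\mathcal M_k$. So is a fresh example from $\Omega_k$, with probability $1-o(1)$.*
- *(Each expert learns from one cluster.) If $m\in\mathcal M_k$ and $k'\ne k$, then $|\langle\mathbf w_{m,j,p},\mathbf v_{k'}\rangle|=O(\sigma_0)$ for all $j,p$.*

*Moreover, the training error is zero and the test error is $o(1)$ at all iterations $t\le L^{2/3}/\eta$, with at most $3JPM^{4/3}L^{1/3}/(C_1\eta)$ exceptions.*

The scaling $\eta_r=\Theta(M^2)\eta$ and the budget of $\widetilde O(\eta^{-1})$ iterations are those of Duy et al. The mechanism is different, and has three stages.

1. In the *exploration stage*, each expert learns one cluster's feature at a single position. Only one block grows, because the gradient is normalized over the whole expert.
2. In the *router learning stage*, this fragment of knowledge is enough for the router to cut the expert off from all other clusters.
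3. In the *completion stage*, the loss at the learned position becomes negligible, and normalization redirects the step to other positions. Only the expert's own cluster is left to learn from.

The last stage must wait for the logistic loss to saturate. The next result shows that this delay is unavoidable.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta-o(1)$, the test error is $\Omega(1)$ at every iteration $t\le L^{1/3}/(2C_2\eta)$.*

The learning time is therefore $\Theta(\eta^{-1}L^{1/3})$.

### A Slow Router Needs Exponentially Many Untied Experts

We call the router *slow* over a horizon $T$ if $\eta_rT\to0$.

**Theorem 3.** *Suppose that $\mathcal D_\alpha=\mathcal D_\gamma$ and $\mathbb E|\alpha^3-\gamma^3|\ge2\alpha_-^3$, where $\alpha_-$ is the minimum of their support. Use untied initialization, and let $T=\widetilde O(\eta^{-1})$ satisfy $\eta_rT\to0$. With probability at least*

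$$1-\delta-M\Big/\binom{K(P-2)+1}{P-1}-o(1)\ \ge\ 1-\delta-\frac{M}{K^{P-2}}-o(1),$$

*the test error is $\Omega(1)$ at every iteration $t\le T$.*

The amplitude condition holds, for example, for $\mathrm{Unif}(0.5,2)$. For $K=4$ and $P=8$ the binomial coefficient is $480{,}700$, whereas Theorem 1 with $\delta=0.1$ asks for 31 experts.

Tied experts are not affected by a slow router.

**Theorem 4.** *Use tied initialization with $M\ge\frac43K\log(8K/\delta)$ and any $0<\rho=O(1)$. With probability at least $1-\delta-o(1)$, at iteration $T=\lfloor1/(\eta L)\rfloor$ the training error is zero and the test error is $o(1)$.*

Theorem 4 is a variant of the guarantee of Duy et al. that allows an arbitrarily small router learning rate. We include it to complete the comparison.

## Conclusion and Discussion

An expert with separate patch weights must come to use the same cluster's feature at different positions. A tied initialization arranges this in advance. A fast router arranges it during training, by restricting the expert's data. With neither, it has to happen by chance, which is exponentially unlikely in $P$.

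Theorem 1 is consistent with the failure at the end of exploration found by Duy et al., and Theorem 2 shows that a constant error persists much longer. Theorem 1 does not claim that every expert becomes accurate on its whole cluster. It shows that the selected experts are accurate on the examples they receive.

**Future Work.** Our results keep $K,P,M,J$ fixed, and the time bounds are not matched in these parameters. Intermediate router speeds remain open, as does removing the floor from Theorems 1 and 3.

## References

Allen-Zhu, Z.; and Li, Y. 2020. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.

Chen, Z.; Deng, Y.; Wu, Y.; Gu, Q.; and Li, Y. 2022. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*. arXiv:2208.02813.

Duy, D. H.; Au Yeung, T. S.; Yang, J.; Cheung, K. C.; and See, S. n.d. On the impact of expert count in mixture of experts.

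Fedus, W.; Zoph, B.; and Shazeer, N. 2022. Switch transformers: Scaling to trillion parameter models with simple and efficient sparsity. *JMLR*, 23(120).

Gissin, D.; Shalev-Shwartz, S.; and Daniely, A. 2020. The implicit bias of depth: How incremental learning drives generalization. *ICLR*.

Kawata, R.; Matsutani, K.; Kinoshita, Y.; Nishikawa, N.; and Suzuki, T. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*. arXiv:2506.01656.

Lahoti, A.; Karp, S.; Winston, E.; Singh, A.; and Li, Y. 2024. Role of locality and weight sharing in image-based tasks: A sample complexity separation between CNNs, LCNs, and FCNs. arXiv:2403.15707.

Liao, F.; and Kyrillidis, A. 2025. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

Mori, F.; and Weber, M. 2026. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118.

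Pesme, S.; and Flammarion, N. 2023. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.

Shazeer, N.; et al. 2017. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. arXiv:1701.06538.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

## Proof of Main Results

### Notations

A *cell* $e=(p,k)$ stands for the feature $\mathbf v_k$ at position $p$. A *context* $\omega=(q,k)$ stands for the center $\mathbf c_k$ at position $q$. Define

$$a_{m,j,e}=\langle\mathbf w_{m,j,p},\mathbf v_k\rangle,\qquad A_{m,e}=\sum_ja_{m,j,e}^3,\qquad b_{m,\omega}=\langle\boldsymbol\theta_{m,q},\mathbf c_k\rangle.$$

We call the numbers $a_{m,j,e}$ *coordinates*, and write $\tau=\eta t$. The letter $c$ denotes positive constants.

An example has signal cell $e_1=(p_1,k)$, noise cell $e_2=(p_2,k')$, context $\omega=(p_3,k)$ and sign $s=y\varepsilon$. The label is independent of these variables and of the amplitudes. The reduced margins and scores are

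$$Y_m=\alpha^3A_{m,e_1}+s\gamma^3A_{m,e_2},\qquad H_m=\beta b_{m,\omega}.$$

Let $\varphi(u)=1/(1+\exp u)$ and $\psi(u)=u\varphi(u)$. Let $Q_m(\mathbf h)$ be the probability that $m$ maximizes $\mathbf h+\mathbf r$. We use the facts about $Q$ in Lemma 10 throughout. Evaluating $Q$ and $\pi$ at $\mathbf H$, define the following functions of $(A,b)$:

$$g_{m,e}=\mathbb E\big[Q_m\pi_m\varphi(\pi_mY_m)(\alpha^3\mathbb 1\{e_1=e\}+s\gamma^3\mathbb 1\{e_2=e\})\big],\tag{1}$$

$$\Gamma_{m,\omega}=\frac1{KP}\mathbb E_\beta\big[\beta(Q_mG_m-\pi_m\bar G)\big],\quad G_m=\mathbb E[\psi(\pi_mY_m)\mid\omega,\beta],\quad \bar G=\sum_lQ_lG_l.\tag{2}$$

Both are locally Lipschitz, and $\sum_m\Gamma_{m,\omega}=0$. We call $g_{m,e}$ the *drive* of the cell. At $(A,b)=0$, every drive equals $g_*=\mathbb E[\alpha^3]/(2KPM^2)$. The empirical drive is

$$\hat g_{m,e}=\frac1n\sum_{i:m_i=m}\pi_m(\mathbf x_i)\varphi(F_i)\big(\alpha_i^3\mathbb 1\{e_{1,i}=e\}+s_i\gamma_i^3\mathbb 1\{e_{2,i}=e\}\big).$$

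### Initialization Properties

The *winner* of expert $m$ is its largest initial coordinate, and its other coordinates are *losers*. Let $e_m^*=(p_m^*,k_m^*)$ be the winner's cell. Under tied initialization the winner has $P$ copies, none of which counts as a loser. Set

$$\mathcal M_k=\{m:k_m^*=k\},\qquad \mathcal S_{(q,k)}=\{m\in\mathcal M_k:p_m^*\ne q\}.$$

The second definition is used only in the untied case.

**Lemma 1.** *There is a constant $\kappa>0$ such that the following hold with probability at least $1-\delta/2$.*

- *Every initial coordinate has absolute value at most $\sigma_0/\kappa$.*
- *Any two that are not tied copies differ by at least $\kappa\sigma_0$.*
- *Every cell of every expert has an initial coordinate of at least $\kappa\sigma_0$.*

*If $M\ge\frac43K\log(8K/\delta)$, then with probability at least $1-\delta/2$ all $\mathcal M_k$ are nonempty and, in the untied case, so are all $\mathcal S_\omega$.*

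*Proof.* Apart from copies, the coordinates are independent $N(0,\sigma_0^2)$. Some cell has no positive coordinate with probability at most $MKP2^{-J}\le\delta/4$. The remaining requirements cost at most $\delta/4$ for small $\kappa$.

In the untied case, the winning cells are independent and uniform. Put $Z=|\mathcal M_k|\sim\mathrm{Bin}(M,1/K)$. The experts of $\mathcal M_k$ have fewer than two distinct winning positions with probability at most

$$\mathbb E[4^{1-Z}]=4\big(1-\tfrac3{4K}\big)^M\le\frac{\delta}{2K}.$$

The same expression bounds $\mathbb P(Z=0)$ in the tied case. Sum over $k$. □

We work on these events from now on.

### Reduced Dynamics

Fix a constant $B$. An iteration is *tame* if, for every possible example and every $m$, either $Y_m\ge-B$ or $H_m\le\max_lH_l-2$. Expert steps have norm at most $\eta$, so all iterations with $\tau=O(1)$ are tame for a suitable $B$. Put $\zeta=\sigma_0^{1.4}$.

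**Lemma 2.** *Suppose $\eta T=\widetilde O(1)$ and $\eta_rT=o(L)$. With probability $1-o(1)$, the following hold at every $t\le T$ such that iterations $0,\dots,t$ are tame.*

*(a) We have $yf_m=Y_m+\widetilde O(\sigma_0^3)$ and $h_m=H_m+O(\rho\zeta)$ on all training examples, and on a fresh example with probability $1-o(1)$.*

*(b) Up to a remainder of norm $O(\sigma_0^2\zeta)$, the vector $-\nabla_{\mathbf W_m}\mathcal L$ has components $3a_{m,j,e}^2\hat g_{m,e}$ along the coordinates and no other components. Also $\hat g=g+O(\zeta)$.*

*(c) We have $b(t+1)=b(t)+\eta_r(\Gamma+O(\zeta))$.*

*Proof.* Gaussian tail bounds give the following with probability $1-o(1)$.

- Training noise patches have norm $O(1)$, and their inner products with the signals are $\widetilde O(d^{-1/2})$.
- Initial weight vectors have norm $O(\sigma_0\sqrt d)$, and their inner products with the signals and training noise patches are $\widetilde O(\sigma_0)$.

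We also assume the event of Lemma 11. Note that $d^{-1/2}$ and $n^{-1/2}$ are $O(\sigma_0^{1.5})$. Expert weights move by at most $\eta T$. Hence $A$ and the training outputs are $\widetilde O(1)$, and $b=\widetilde O(\rho)$.

Let $D_\Theta$ be the norm of the part of $\boldsymbol\Theta$ orthogonal to the centers. Let $D_W$ be the norm of the part of $\mathbf W(t)-\mathbf W(0)$ orthogonal to the features. We prove by induction that $D_\Theta\le\rho\zeta$ and $D_W\le\sigma_0$.

Under this hypothesis, every weight vector has inner product $\widetilde O(\sigma_0)$ with every center and training noise patch. Therefore

$$yf_m=Y_m+\widetilde O(\sigma_0^3),\qquad h_m=H_m+O(D_\Theta)+\widetilde O(\rho\sigma_0^{1.5}).\tag{3}$$

Since $\|\mathbf w_{m,j,p}\|=O(\sigma_0\sqrt d)$, the same holds for fresh noise with probability $1-o(1)$. This gives (a).

The gradients are

$$-\nabla_{\mathbf w_{m,j,p}}\mathcal L=\frac3n\sum_{i:m_i=m}\pi_m(\mathbf x_i)\varphi(F_i)\,y_i\langle\mathbf w_{m,j,p},\mathbf x_i^{(p)}\rangle^2\mathbf x_i^{(p)},$$

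$$-\nabla_{\boldsymbol\theta_{m,p}}\mathcal L=\frac1n\sum_i\psi(F_i)\big(\mathbb 1\{m_i=m\}-\pi_m(\mathbf x_i)\big)\mathbf x_i^{(p)}.$$

By Lemma 11, the Gaussian patches contribute vectors of norm $\widetilde O(\sigma_0^{3.5})$ and $\widetilde O(\sigma_0^{1.5})$, respectively.

Group the remaining terms by signal vector $\mathbf u$. In the expert gradient, factor out $3\langle\mathbf w_{m,j,p},\mathbf u\rangle^2$. Each resulting coefficient is an average of $n$ terms of size $\widetilde O(1)$. We make three replacements in it.

1. *Replace routing indicators by their conditional probabilities.* Hoeffding's inequality and a union bound over $t$ bound the error by $\widetilde O(n^{-1/2})$.
2. *Replace $yf$ by $Y$, and then $\mathbf h$ by $\mathbf H$.* The error is $O(D_\Theta)+\widetilde O(\sigma_0^{1.5})$, with no logarithm in the first term. Indeed, $Q$ and $\log\pi$ are Lipschitz, and $\varphi,\varphi',u\varphi'(u),\psi'$ are bounded. The functions $\psi(u)$ and $u\psi'(u)$ are bounded on $[-B,\infty)$. By tameness, an expert with $Y_m<-B$ has $Q_m=0$ on the whole segment from $\mathbf h$ to $\mathbf H$.
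3. *Replace the sample average by its expectation.* The summands now depend on the parameters only through $(A,b)$, which lies in a box of fixed dimension and side $\widetilde O(1)$. They are $\widetilde O(1)$-Lipschitz there. Hoeffding's inequality on an $n^{-1}$-net bounds the error by $\widetilde O(n^{-1/2})$, uniformly on the box.

The expected expert coefficients along features are $g$, and the expected router coefficients along centers are $\Gamma$. The expert coefficients along centers and the router coefficients along features contain the independent factor $y$, so their expectations vanish. Thus

$$D_\Theta(t+1)\le(1+O(\eta_r))D_\Theta(t)+\eta_r\widetilde O(\sigma_0^{1.5}).$$

Since $\eta_rT=o(L)$, iterating gives $D_\Theta\le\rho\sigma_0^{1.5-o(1)}\le\rho\zeta$. Parts (b) and (c) follow. Finally, $D_W=O(\eta T\sigma_0^2\zeta/\lambda)=\widetilde O(\sigma_0^{1.15})$, which closes the induction. □

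By Lemma 2, each coordinate satisfies

$$a(t+1)-a(t)=\frac{3\eta}{N_m}\big(a(t)^2\hat g+O(\sigma_0^2\zeta)\big),\qquad |a(t+1)-a(t)|\le\eta=o(\sigma_0).\tag{4}$$

We call the $O(\sigma_0^2\zeta)$ contributions *error terms*. Over the whole horizon they move a coordinate by at most $\widetilde O(\sigma_0^2\zeta/\lambda)=o(\sigma_0)$. If $a(t)\ge\kappa\sigma_0/2$, then (4) also gives

$$\frac1{a(t)}-\frac1{a(t+1)}=(1+o(1))\frac{3\eta}{N_m}\big(g+O(\zeta)\big).\tag{5}$$

### Exploration Stage

Define the clock $R_m(t)=\sum_{t'<t}3\eta g_*/N_m(t')$.

**Lemma 3.** *Suppose a cell of expert $m$ has drive $g_*+o(1)$ at all iterations before $t$. Let $a$ be one of its coordinates.*

*(a) We have $a(t)\ge a(0)-o(\sigma_0)$.*

*(b) If $a(0)\ge\kappa\sigma_0$, then $R_m(t)\le(1+o(1))/a(0)$.*

*(c) If $\mu\ge\max\{a(0),\kappa\sigma_0\}$, then $1/\max\{a(t),\mu\}\ge1/\mu-(1+o(1))R_m(t)$.*

*Proof.* Part (a) follows from (4), because $\hat g>0$. For (b), sum (5) and use $1/a(t)>0$. For (c), note that $\max\{a,\mu\}$ can increase only in a step that starts from $a\ge\mu-\eta$. Equation (5) applies to such a step and bounds the decrease of the reciprocal. □

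**Lemma 4.** *Under either initialization, throughout any initial time range with $\tau=o(1)$, all losers are $O(\sigma_0)$. The largest winning coordinate of each expert is $\Theta(\sigma_0+\tau)$, and the expert's gradient has norm $\Theta((\sigma_0+\tau)^2)$.*

*Proof.* In this range $A,b=o(1)$, so all drives are $g_*+o(1)$. Let $\mu^*$ be the initial value of the winner and $\mu$ that of the largest loser. Lemma 1 gives $\mu\ge\kappa\sigma_0$ and

$$1/\mu-1/\mu^*\ge\kappa^3/\sigma_0.\tag{6}$$

Apply Lemma 3(b) to the winner, and Lemma 3(a) and (c) to the losers. This shows that all losers are $O(\sigma_0)$.

If $a$ is the largest winning coordinate, the gradient norm is therefore $\Theta(a^2)$, which exceeds $\lambda$. By (4), $a$ increases by $\Theta(\eta)$ per step. □

### Router Learning Stage

This subsection and the next assume the setting of Theorem 1. We compare training with the system

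$$A^\circ_{m,e}(\tau)=\tau^3\mathbb 1\{e=e_m^*\},\qquad \frac{db^\circ}{d\tau}=\rho\,\Gamma(A^\circ,b^\circ),\qquad b^\circ(0)=0.$$

Its solution is unique and global, because $\Gamma$ is bounded and Lipschitz in $b$ on bounded time intervals. Define $\tau_1$ by $\tau_1^3=C_1^3/(2C_2^6)$.

**Lemma 5.** *If $C_*$ is large enough, the following hold for every context $\omega$.*

*(a) For all $\tau\ge0$, the experts of $\mathcal S_\omega$ share the largest value of $b^\circ_{\cdot,\omega}$.*

*(b) For $\tau\ge\tau_1$, every other expert is lower by at least $4/C_1$.*

*Moreover, $g_{m,e_m^*}(A^\circ,b^\circ)>0$ for all $m$ and all $\tau\ge0$.*

*Proof.* For $l\in\mathcal S_\omega$, we have $G_l=\mathbb E_\alpha[\psi(\pi_l\alpha^3\tau^3)]/(P-1)\ge0$. This formula is the same for all members of $\mathcal S_\omega$, so their scores coincide by uniqueness.

For $m\notin\mathcal S_\omega$, the winning cell can occur only as feature noise, and does so with probability at most $1/(P-1)$. Since $\psi(u)+\psi(-u)=-u\tanh(u/2)$,

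$$-\frac{\pi_m^2C_2^6\tau^6}{4(P-1)}\le G_m\le0.\tag{7}$$

For such $l$ and $m$, let $D=b^\circ_{l,\omega}-b^\circ_{m,\omega}$. Then

$$D'=\frac{\rho}{KP}\mathbb E_\beta\big[\beta\big(Q_lG_l-Q_mG_m-(\pi_l-\pi_m)\bar G\big)\big].$$

On bounded time intervals this is at least $-O(|D|)$. Since $D(0)=0$, we get $D\ge0$. This proves (a) and gives $Q_l,\pi_l\ge1/M$.

Next, $\bar G\le|\mathcal S_\omega|Q_lG_l$ and $|\mathcal S_\omega|(\pi_l-\pi_m)\le1-\exp(-\beta D)$. Hence

$$D'\ge\frac\rho{KP}\mathbb E_\beta\big[\beta Q_lG_l\exp(-\beta D)\big]\ge0.$$

For $\tau\le\tau_1$ we have $C_2^3\tau^3\le1/2$, and $\varphi(1/2)>1/3$. Thus

$$G_l\ge\frac{\pi_lC_1^3\tau^3}{3(P-1)}.\tag{8}$$

It follows that $D'\exp(C_2D)\ge C_*C_1^4\tau^3/3$ on $[0,\tau_1]$. Integrating proves (b) for large $C_*$.

It remains to bound the drives. For $\tau\ge\tau_1$, part (b) gives $Q_m=0$ whenever $e_2=e_m^*$, so the drive is positive.

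Let $\tau\le\tau_1$. We have $\sum_{m\notin\mathcal S_\omega}Q_m\pi_m^2\le Q_l\pi_l$, so (7) and (8) give $\bar G\ge0$. By (2), $b^\circ_{m,\omega}\le0$ for $m\notin\mathcal S_\omega$. The scores sum to zero, so Jensen's inequality gives $\pi_m\le1/M$ for these experts.

Now split (1) into its two terms. If $e_1=e_m^*$, then $m\in\mathcal S_\omega$. If $e_2=e_m^*$, then $m\notin\mathcal S_\omega$, and we use $\mathbb E_s[s\varphi(su)]\ge-u/4$ for $u\ge0$. This yields

$$g_{m,e_m^*}\ge\frac1{KPM^2}\Big(\frac{C_1^3}3-\frac{C_2^6\tau^3}4\Big)>0.\qquad\square$$

**Lemma 6.** *For every fixed $\tau_2$, uniformly for $\tau\le\tau_2$, the winners equal $\tau+o(1)$ and $b=b^\circ(\tau)+o(1)$. The losers are $O(\sigma_0)$ and have decreased by at most $o(\sigma_0)$.*

*Proof.* Lemmas 3 and 4 cover $t\le T_1=\lfloor\sigma_0^{1/2}/\eta\rfloor$. Let $2g_0>0$ be the minimum of the winning drives in Lemma 5 over $[0,\tau_2]$. From $T_1$, run until a winning drive falls below $g_0$ or a loser has moved by $\sigma_0$.

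Before that time, a winner $a=\Omega(\sigma_0^{1/2})$ has a positive gradient component of order $a^2$, while the rest of its expert's gradient is $O(\sigma_0^2)$. So it increases by $(1-o(1))\eta$ per step. The losers move in total by

$$O\Big(\sum_{t\ge T_1}\frac{\eta\sigma_0^2}{(\eta t)^2}\Big)=O(\sigma_0^{1.5}).$$

Hence $A=A^\circ+o(1)$. Lemma 2(c) is then an Euler scheme for $b^\circ$ with $o(1)$ errors in the vector field, and Grönwall's inequality gives $b=b^\circ+o(1)$. The winning drives are therefore at least $2g_0-o(1)$, and neither stopping condition is met. □

### Completion Stage

Let $T_2=\lceil\tau_1/\eta\rceil$ and $T=\lfloor L^{2/3}/\eta\rfloor$. A cell $(p,k)$ of expert $m$ is *own* if $k=k_m^*$, and *foreign* otherwise.

**Lemma 7.** *Every iteration in $[T_2,T]$ is tame and has the following properties.*

*(a) If $m\notin\mathcal S_\omega$, then $b_{m,\omega}$ is at least $3/C_1$ below the average of $b_{l,\omega}$ over $l\in\mathcal S_\omega$.*

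*(b) Foreign coordinates have moved by at most $\sigma_0$ since $T_2$.*

*(c) Own coordinates are at most $\kappa\sigma_0/4$ below their values at $T_2$.*

*In addition, $\hat g\ge0$ for own cells and $|\hat g|=O(\zeta)$ for foreign cells.*

*Proof.* At $T_2$, property (a) holds with gap $4/C_1-o(1)$ by Lemmas 5 and 6. Suppose (a)–(c) hold up to time $t$. Experts outside $\mathcal S_\omega$ have $H_m\le\max_lH_l-3$, and experts inside have $Y_m\ge-O(\sigma_0^3)$. So the iteration is tame. By Lemma 2(a), expert $m$ receives training examples only from cluster $k_m^*$.

On these examples, an own cell occurs only as the signal. Thus $\hat g\ge0$, and an own coordinate can decrease only through error terms. This preserves (c).

A foreign cell occurs only as feature noise. Averaging over $s$ in (1) gives $|g_{m,e}|=O(|A_{m,e}|)=O(\sigma_0^3)$, so $|\hat g|=O(\zeta)$. The whole increment in (4) then has the size of an error term. This preserves (b).

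For $m\notin\mathcal S_\omega$, we have $Q_m=0$ and $\bar G\ge-O(\sigma_0^3)$. Hence $\Gamma_{m,\omega}\le O(\sigma_0^3)$. Since $\sum_m\Gamma_{m,\omega}=0$, the average of $\Gamma_{l,\omega}$ over $\mathcal S_\omega$ is at least $-O(\sigma_0^3)$. By Lemma 2(c), the gap in (a) shrinks by at most $O(\eta_rT\zeta)=o(1)$ in total. □

Experts of the same cluster may overtake one another during this stage. The next argument does not need to follow that competition.

Call $t\in[T_2,T]$ *incomplete* if there are a context $\omega=(q,k)$, an expert $m$ and a position $p\ne q$ such that

$$b_{m,\omega}\ge\max_lb_{l,\omega}-1/L\qquad\text{and}\qquad A_{m,(p,k)}<1.$$

**Lemma 8.** *Let $\Lambda=(9ML)^{1/3}/C_1$. There are at most $(1+o(1))MJP\Lambda/\eta$ incomplete iterations.*

*Proof.* Take $\omega,m,p$ as in the definition. Then $m\in\mathcal S_\omega$. On examples with context $\omega$ and signal cell $(p,k)$, we have $Q_m,\pi_m\ge1/M-o(1)$ and $Y_m\le C_2^3+o(1)$. All other contributions to this cell's drive are nonnegative. Hence $\hat g_{m,(p,k)}=\Omega(1)$.

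By Lemmas 1, 6 and 7, the cell has a coordinate of at least $\kappa\sigma_0/2$. The gradient of expert $m$ therefore has norm $\Omega(\sigma_0^2)$, and its step has length exactly $\eta$.

Consider an own coordinate of expert $m$ with $a\ge\Lambda$. Any training example that is routed to $m$ and has this cell as its signal satisfies

$$F_i\ge\frac{C_1^3\Lambda^3-o(1)}{3M}=3L-o(1).$$

So the corresponding component $3a^2\hat g$ is $\widetilde O(\sigma_0^3)$. The foreign components and the remainder are $O(\sigma_0^2\zeta)$.

Consequently, own coordinates below $\Lambda$ carry a fraction $1-o(1)$ of the step's Euclidean norm. Apart from error terms their increments are nonnegative, so these increments sum to at least $(1-o(1))\eta$.

Now consider the potential

$$\Psi=\sum_m\sum_j\sum_{e\text{ own}}\min\{a_{m,j,e},\Lambda+1\}.$$

Apart from error terms of total size $o(\sigma_0)$, it never decreases, and it gains at least $(1-o(1))\eta$ at each incomplete iteration. It stays between $-O(\sigma_0)$ and $MJP(\Lambda+1)$. This proves the bound. □

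### Generalization Results

**Proof of Theorem 1.** The two listed properties follow from Lemmas 2(a), 6 and 7.

Suppose $t\in[T_2,T]$ is not incomplete, and take an example that satisfies Lemma 2(a). The selected expert has $b_{m,\omega}$ within $O(\rho\sigma_0)<1/L$ of the maximum. Hence $A_{m,e_1}\ge1$, while $e_2$ is foreign. It follows that $yf_m\ge C_1^3-o(1)>0$.

This applies to all training examples, and to a fresh example with probability $1-o(1)$. By Lemma 8, the number of other iterations is at most $T_2+(1+o(1))MJP\Lambda/\eta$. Since $9^{1/3}<3$, the stated bound follows. □

Both lower bounds use the following criterion.

**Lemma 9.** *Fix a context $\omega=(q,k)$ and an iteration covered by Lemma 2. Suppose each expert $m$ has a cell $e=(p,k)$, with $p\ne q$, that satisfies one of the following.*

*(a) All its coordinates are $O(\sigma_0)$.*

*(b) For some $e'=(p',k')$ with $p'\notin\{p,q\}$ and $k'\ne k$, we have $\mathbb P(\alpha^3A_{m,e}-\gamma^3A_{m,e'}\le-c)\ge c$.*

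*Then the test error is $\Omega(1)$.*

*Proof.* We first show that each expert errs with probability $\Omega(1)$, given $\omega$ and any $\beta$. In case (b), apply Lemma 2(a) on the event $e_1=e$, $e_2=e'$, $s=-1$.

In case (a), condition on $e_1=e$, on $e_2$ and on the amplitudes. Since $P\ge4$, some position $p''$ carries a Gaussian patch $\boldsymbol\xi$. The weights have moved by $\widetilde O(1)=o(\sigma_0\sqrt d)$. So, on an initialization event of probability $1-o(1)$, the Gaussian vector $(\langle\mathbf w_{m,j,p''},\boldsymbol\xi\rangle)_j$ has covariance $\sigma_p^2\sigma_0^2(\mathbf I_J+o(1))$.

Let $Z$ be the sum of the cubes of its entries. Since $|A_{m,e}|=O(\sigma_0^3)$, we have $yZ<-C_2^3|A_{m,e}|$ with probability $\Omega(1)$. Write $yf_m=\alpha^3A_{m,e}+yZ+V$. The variable $V$ is symmetric and independent of $yZ$, so $V\le0$ with conditional probability at least $1/2$. This proves the claim for each expert.

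Outside an event of probability $o(1)$, the layer selects expert $m$ with probability

$$Q_m\big(\mathbf h/(\rho\sigma_0)\big)=Q_m\big(\mathbf H/(\rho\sigma_0)\big)+O(\zeta/\sigma_0).$$

The main term depends only on $\omega$ and $\beta$, and the remainder is $o(1)$. So the layer also has error $\Omega(1)$ on the context $\omega$, which has probability $1/(KP)$. □

**Proof of Theorem 2.** By Lemma 9(a), it suffices to show that all losers remain $O(\sigma_0)$. Lemma 6 does so up to a large constant time $\tau_2>\tau_1$. From then on, run until a loser moves by $\sigma_0$ or an entry of $b$ moves by $1/(8C_2M^3)$.

Before that time, every $m\in\mathcal S_\omega$ has $Q_m\ge1/(2M)$ and $\pi_m\ge1/(3M)$, by Lemmas 5(a), 6 and 10. Experts outside $\mathcal S_\omega$ have $Q_m=0$ by Lemma 7. For $\tau\le L^{1/3}/(2C_2)$, the step bound gives $Y_m\le L/8+o(1)$. So every winning drive is $\Omega(\sigma_0^{1/8})$.

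It follows that the winners keep increasing by $(1-o(1))\eta$ per step, while the losers move by $\widetilde O(\sigma_0^{15/8})$ in total. The margin $Y_m$ of an expert in $\mathcal S_\omega$ is then either $O(\sigma_0^3)$ or $\Omega(\tau^3)$. Thus

$$|\Gamma|=O\big(\exp(-c\tau^3)+\sigma_0^3\big),$$

with constants independent of $\tau_2$. Each entry of $b$ moves by at most $O(\int_{\tau_2}^\infty\exp(-c\tau^3)\,d\tau)+o(1)$. For large $\tau_2$, neither stopping condition is met. □

**Proof of Theorem 3.** We proceed in four steps.

*Step 1: the drive under uniform dispatch.* Fix an expert and put $u_e=A_{m,e}/M$. Call two cells adjacent if they differ in both position and cluster. At $b=0$, the quantity $KPM^2g_{m,e}$ is the average of $\Phi(u_e,u_{e'})$ over the cells $e'$ adjacent to $e$, where

$$\Phi(u,u')=\mathbb E\Big[\alpha^3\Big(\varphi(\alpha^3u+\gamma^3u')+\varphi(\alpha^3u-\gamma^3u')-\tfrac12\Big)\Big].$$

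To see this, exchange $\alpha$ and $\gamma$ in the noise term of (1), average over $s$, and use $\varphi(z)+\varphi(-z)=1$.

The same identity gives $\Phi(0,u')=\mathbb E[\alpha^3]/2$ for every $u'$. Thus the drive of an unlearned cell does not depend on what the expert has already learned.

For $u,u'\ge0$, the function $\Phi$ is nondecreasing in $u'$, because $|\varphi'|$ is even and decreases on $[0,\infty)$. Let $\alpha_+$ be the maximum of the support, and put $u_-=\alpha_+^{-3}$ and $u_+=\frac34\alpha_-^{-3}$. For $0\le u\le u_-$ and $u'\ge0$,

$$\Phi(u,u')\ge\Phi(u,0)\ge\mathbb E[\alpha^3]\big(2\varphi(1)-\tfrac12\big)>0.\tag{9}$$

Let $\Delta=|\alpha^3-\gamma^3|$. Symmetrizing in $\alpha,\gamma$ and using $\psi\le\exp(-1)$ gives, for $u\ge u_+$,

$$\Phi(u,u)=\frac{\mathbb E[\psi((\alpha^3+\gamma^3)u)+\psi(\Delta u)]}{2u}-\frac{\mathbb E\Delta}4\le\Big(\tfrac43\exp(-1)-\tfrac12\Big)\alpha_-^3<0.\tag{10}$$

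*Step 2: learned cells have comparable size.* Fix a small constant $\nu>0$. Run until, in some expert, a value $u_e$ exceeds $u_++\nu$ or a coordinate falls $\sigma_0$ below its initial value.

Before that time, coordinates are $O(1)$, all $u_e\ge-O(\sigma_0^3)$, iterations are tame, and $b=O(\eta_rT)=o(1)$. By Step 1 and Lipschitz continuity, for small enough $\nu$,

$$g_{m,e}\ge c\ \text{ if }u_e\le u_-,\qquad g_{m,e}\le-c\ \text{ if }u_e\ge u_+,\qquad g_{m,e}=g_*+o(1)\ \text{ if }u_e=o(1).\tag{11}$$

By (4), a cell above $u_+$ can increase only through error terms, and a crossing overshoots by $O(\eta)$. Hence $u_e\le u_++o(1)$. In the same way, a cell that has reached $u_-$ stays above $u_--o(1)$.

If $\hat g_{m,e}<0$, then $u_e>u_-$, so the cell has a coordinate of size $\Omega(1)$. Lemma 2(b) then gives $|\hat g_{m,e}|=O(N_m)$. A coordinate of size $O(\sigma_0)$ therefore loses at most $O(\eta\sigma_0^2)$ per step beyond the error terms. So no coordinate falls more than $o(\sigma_0)$ below its initial value. Neither stopping condition is met by time $T$.

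*Step 3: cells are learned in their initial order.* Let $\mu_e$ be the largest initial coordinate of $e$, and suppose $\mu_{e'}>\mu_e$. We claim that the coordinates of $e$ remain $O(\sigma_0)$ until $u_{e'}$ first reaches $u_-$.

While all coordinates of $e'$ are below $\sigma_0^{1/2}$, (11) and Lemma 3(b) give

$$R_m(t)\le(1+o(1))/\mu_{e'}.$$

After one of them reaches $\sigma_0^{1/2}$, its drive stays at least $c$ until $u_{e'}$ reaches $u_-$. By (5), the clock advances by only $O(\sigma_0^{-1/2})$ during this period, so the displayed bound persists.

As long as the coordinates of $e$ are below $\sigma_0^{1/2}$, its drive is $g_*+o(1)$. Lemma 3(c) with $\mu=\mu_e$, together with the gap $1/\mu_e-1/\mu_{e'}\ge\kappa^3/\sigma_0$, then keeps them at $O(\sigma_0)$. The claim follows by induction on $t$.

*Step 4: counting.* Take $\omega=(1,1)$. In each expert, let $e=(p,1)$ minimize $\mu_e$ over $p\ne1$. There are $(K-1)(P-2)$ cells $e'=(p',k')$ with $p'\notin\{1,p\}$ and $k'\ne1$.

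The values $\mu$ are i.i.d., and $p$ depends only on those of cluster 1. So the probability that none of these cells has $\mu_{e'}>\mu_e$ is

$$\binom{K(P-2)+1}{P-1}^{-1}\le\binom{K(P-2)}{P-2}^{-1}\le K^{-(P-2)}.$$

By a union bound, we may assume that every expert has such a cell $e'$.

Until $u_{e'}$ reaches $u_-$, Step 3 gives condition (a) of Lemma 9. Afterwards, Step 2 gives

$$\alpha^3u_e-\gamma^3u_{e'}\le\tfrac34(\alpha/\alpha_-)^3-(\gamma/\alpha_+)^3+o(1).$$

This is at most $-1/8$ when $\alpha$ is near $\alpha_-$ and $\gamma$ is near $\alpha_+$, an event of constant probability. So condition (b) holds. Lemma 9 therefore applies at every $t\le T$. □

**Proof of Theorem 4.** Here $\tau\le1/L$, so Lemma 4 applies. We first show that the $P$ copies of a winner stay together.

We have $A=O(\tau^3+\sigma_0^3)$ and, by Lemma 2(c), $b=O(\tau^3+\zeta)$. By (4), each copy is updated by $a\mapsto a+\vartheta a^2$, with

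$$\vartheta=\frac{3\eta}{N_m}\big(g_*+O(\tau^3+\zeta)\big)>0.$$

Its reciprocal $z$ is updated by $z\mapsto z^2/(z+\vartheta)$, which is 1-Lipschitz in each of $z,\vartheta>0$. The copies start equal, so their reciprocals differ by at most

$$O\Big(\sum_{t<T}\frac{\eta((\eta t)^3+\zeta)}{(\sigma_0+\eta t)^2}\Big)=O(L^{-2}+\zeta/\sigma_0)=o(1).$$

Hence all copies are $\Theta(\sigma_0+\tau)$.

Fix a context of cluster $k$, and let $l\in\mathcal M_k$ and $m\notin\mathcal M_k$. Then $G_l\ge c\tau^3-O(\sigma_0^3)$. Averaging over $s$ as in (7) gives $G_m\le O(\sigma_0^3)$. Also $Q_l=1/M+o(1)$, $|\pi_l-\pi_m|=o(1)$ and $|\bar G|=O(\tau^3+\sigma_0^3)$. Therefore $\Gamma_{l,\omega}-\Gamma_{m,\omega}\ge c\tau^3-O(\sigma_0^3)$.

Summing Lemma 2(c) gives $b_{l,\omega}-b_{m,\omega}=\Omega(\rho L^{-4})$ at time $T$. This dominates both $\rho\zeta$ and $\rho\sigma_0$. Every example of $\Omega_k$ that satisfies Lemma 2(a) is thus routed to some $l\in\mathcal M_k$, where $yf_l=\Omega(L^{-3})>0$. □

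## Auxiliary Lemmas

**Lemma 10.** *For $\mathbf h,\mathbf h'\in\mathbb R^M$, the following hold.*

*(a) We have $\|Q(\mathbf h)-Q(\mathbf h')\|_\infty\le M^2\|\mathbf h-\mathbf h'\|_\infty$.*

*(b) If $h_m\le\max_lh_l-1$, then $Q_m=0$. If $Q_m>0$, then $\pi_m\ge1/(3M)$.*

*(c) If $h_m\le h_l$, then $Q_m\le Q_l$. In particular, an expert with the largest score has $Q_m,\pi_m\ge1/M$.*

*Proof.* Part (a) is Lemma 5.1 of Chen et al. (2022). Part (b) holds because the perturbations lie in $[0,1]$ and $\exp(-1)>1/3$. For (c), exchanging $r_m$ and $r_l$ turns every win of $m$ into a win of $l$. □

**Lemma 11.** *With probability $1-o(1)$, for every position $p$ and all real coefficients $z_i$,*

$$\Big\|\frac1n\sum_{i:\ \mathbf x_i^{(p)}\text{ is Gaussian}}z_i\mathbf x_i^{(p)}\Big\|=O(d^{-1/2})\max_i|z_i|.$$

*Proof.* A $d\times n$ standard Gaussian matrix has operator norm $O(\sqrt d+\sqrt n)$ with probability at least $1-2\exp(-d)$ (Vershynin 2018, Theorem 4.4.5). Since $n=\Omega(d)$, the matrix of Gaussian patches at position $p$ has norm $O(\sqrt{n/d})$. Now use $\|\mathbf z\|_2\le\sqrt n\max_i|z_i|$. □
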